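\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\op}{\mathsf{op}}
\newcommand{\eff}{\mathsf{eff}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Over-parameterized\\ Variational Quantum Eigensolvers}
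\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Variational Quantum Eigensolver (VQE) looks for the ground state of a Hamiltonian by minimizing a non-convex function of circuit parameters. A theorem of You, Chakrabarti and Wu states that, for circuits with Haar-random layers, gradient flow finds the ground state exponentially fast once the number of parameters exceeds a polynomial in the dimension and the spectral ratio. We give a short, elementary proof. One summation by parts over the layers bounds the deviation from the ideal dynamics, at every parameter value, by the partial sums of a random walk that is fixed at initialization. Kolmogorov's inequality bounds those sums from a variance alone. The proof gives a smaller threshold and a faster rate than the original statement, and it holds for all times at once. The versions of the theorem for noisy gradients and for restricted ansatzes follow in a few lines.
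\end{abstract}

\section{Introduction}

Variational algorithms are among the most studied proposals for near-term quantum computers. In the Variational Quantum Eigensolver (VQE)~\cite{Peruzzo}, a circuit $U(\theta)$ prepares a state $U(\theta)\ket{\Phi}$, and a classical optimizer adjusts $\theta\in\mathbb{R}^p$ to lower the energy of that state under a Hamiltonian $M$. The energy is not convex in $\theta$, so a gradient method need not reach the ground state.

Classical neural networks face the same obstacle, and for them a large number of parameters provably removes it~\cite{Jacot,Du}. You, Chakrabarti and Wu~\cite{YCW} gave a counterpart for VQE. They identified a matrix $Y(\theta)$, the \emph{parameterized projection operator}, such that training converges as long as $Y(\theta)$ stays near its mean $Y^\star$.

The hard step is to keep $Y(\theta)$ near $Y^\star$ during training. Each parameter affects many of the terms that make up $Y$, and the trained parameters depend on all the random layers. The purpose of this paper is to show that this step reduces to a one-line identity.

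\subsection{Contributions}

We reprove the main theorem of~\cite{YCW} (Theorem~3.6 there) without using any lemma of that paper.
\begin{enumerate}
\item \emph{Concentration during training follows from a variance computed at initialization.} Lemma~\ref{lm:concentration} bounds $Y(\theta)-Y^\star$ for all $\theta$ simultaneously. It needs no exponential tail bound, chaining, covering argument or division of the circuit into blocks.
\item \emph{The shorter proof gives a stronger statement.} Theorem~\ref{thm:main} has explicit constants and a smaller threshold, which does not depend on the target error $\epsilon$. In the convergence time, $\log d\cdot\log(1/\epsilon)$ becomes $\log(d/\epsilon)$.
\item \emph{Both extensions in~\cite{YCW} carry over.} We treat noisy gradients in Section~\ref{sec:noise} and the ansatz-dependent bound in Section~\ref{sec:ansatz}.
\end{enumerate}

\subsection{Convergence of over-parameterized VQE}

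The precise form of the following statement is Theorem~\ref{thm:main}.

\begin{theorem}[Convergence theorem (informal)]
Let $M$ have eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_d$, and put $\kappa=\frac{\lambda_d-\lambda_1}{\lambda_2-\lambda_1}$. If the random ansatz has at least $\mathsf{poly}(d,\kappa)$ parameters, then with probability at least $0.99$ the error of gradient flow is at most $200\,d\,e^{-(\lambda_2-\lambda_1)t}$ at every time $t\ge0$.
\end{theorem}

When the trained gates are Pauli rotations, our threshold has order $\kappa^2d^6\log^2d$. The threshold of~\cite{YCW} has order $\kappa^4d^7\log d$.

\paragraph{Overview of techniques}
The proof combines two estimates.
\begin{itemize}
\item \textbf{Length of the trajectory:} While $Y$ is near $Y^\star$, the overlap with the ground state grows at a rate that controls the speed of the parameters. The overlap cannot exceed $1$, so the trajectory has $\ell_1$-length bounded independently of $p$ and of time.
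\item \textbf{Concentration:} This bound on the length does not tend to zero as $p$ grows, so estimating the terms of $Y$ one at a time is not enough. However, the $l$-th gate applies one and the same rotation to the first $l$ terms, and this rotation fixes $Y^\star$. The gate therefore acts only on the \emph{centered sum} of those terms, which has size $O(\sqrt p)$ for fixed $d$. Adding over the gates gives $\|Y(\theta)-Y^\star\|_F=O((1+\|\theta-\theta(0)\|_1)/\sqrt p)$.
\end{itemize}

\paragraph{Relation to earlier proofs}
The argument of~\cite{YCW} controls $Y$ in three stages. It uses the matrix Hoeffding inequality at initialization, McDiarmid's inequality for increments, and Dudley's integral inequality for the supremum over time (Lemmas~3.4, 3.5, 3.8 and~3.9 there). Lemma~\ref{lm:concentration} replaces all three. It also removes two delicate points. First, the increment bound in~\cite{YCW} is derived with the parameters held fixed, but is applied to trained parameters, which depend on the same random unitaries. Second, the resulting bound grows with the time horizon, so the condition on $p$ displayed in that proof involves $\epsilon$. Neither issue arises for a bound that holds at every $\theta$.

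The closest later work is an entry in Senge's LAIF report~\cite[\S10.30.68]{LAIF}, an unrefereed claim of a smaller threshold than that of~\cite{YCW}. Its proof is described as combining a restricted isometry property for rank-two test matrices with a division of the circuit into blocks, each of which rotates almost rigidly during training. Our proof shares the observation that a common rotation does no harm. Summation by parts turns that observation into an exact identity, so there is no block length to tune and no restricted isometry to establish. This comparison rests on the summary in the report. We have not examined the full argument, and we do not claim to match its threshold.

\subsection{Future work}

We chose the Frobenius norm because its second moment is immediate, and we do not expect the resulting threshold to be tight. The key identity~\eqref{eq:abel} does not refer to a norm. It would be natural to combine it with a norm that sees only low-rank test matrices, in the spirit of~\cite{LAIF}. The fully-trainable ansatz of~\cite{YCW} lies outside both their theorem and ours.

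\subsection{Related work}

The model, the operator $Y$, and the plan of combining a perturbation lemma with a concentration lemma are due to~\cite{YCW}. We also take from there the overlap as a measure of progress, the rewriting~\eqref{eq:rewrite} of the circuit in terms of independent generators, and the one-gate estimate~\eqref{eq:gate} (compare their Lemma~B.3). Their perturbation analysis builds on the work of Xu, Cao and Gao~\cite{Xu} on gradient descent for eigenvectors. You, Chakrabarti, Chen and Wu~\cite{YCCW} develop a parallel theory for quantum neural networks.

Confining a gradient flow to a ball by bounding its length is an idea that goes back to \L ojasiewicz, and it is standard for over-parameterized models~\cite{Du,Oymak}. Pairing a maximal inequality with summation by parts is also classical: it underlies Kolmogorov's proof of the strong law of large numbers~\cite[\S2.5]{Durrett}. Maximal partial sums over layers appear in analyses of deep residual networks, where they enter a Gr\"onwall estimate~\cite{Maass}. What we add is the use of summation by parts to control $Y$ uniformly in $\theta$.

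Other convergence results for VQE have different hypotheses. Wiedmann et al.~\cite{Wiedmann} assume that the ansatz is locally surjective everywhere, and show that gradient descent almost surely either reaches a ground state or escapes to infinity. Qin~\cite{Qin} optimizes directly over unitary matrices and proves linear convergence from a good starting point.

\section{Preliminaries}

\subsection{Quantum information preliminaries}

Throughout, $d\ge2$, and a state is a unit vector in $\mathbb{C}^d$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$. For a state $\ket\Psi$ and Hermitian matrices $A,B$, put
\[
\avg A=\bra\Psi A\ket\Psi,\qquad
\Cov(A,B)=\tfrac12\avg{AB+BA}-\avg A\avg B,\qquad
\Var(A)=\Cov(A,A).
\]
The swap $W$ on $\mathbb{C}^d\otimes\mathbb{C}^d$ satisfies $\tr(W(A\otimes B))=\tr(AB)$. We set
\[
Y^\star=W-\tfrac1d I .
\]
This matrix commutes with $R\otimes R$ for every unitary $R$.

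\subsection{Variational quantum eigensolvers}

\begin{definition}[VQE with the partially-trainable ansatz~\cite{YCW}]\label{def:vqe}
Let $M$ be a $d\times d$ Hermitian matrix with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_d$ and ground state $\ket{\Psi^\star}$. Let $H\neq0$ be a traceless Hermitian matrix, and let $\ket\Phi$ be a state. Draw $U_0,\dots,U_p$ independently from the Haar measure on $SU(d)$. The ansatz, output state and loss are
\[
U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,\qquad
\ket{\Psi(\theta)}=U(\theta)\ket\Phi,\qquad
L(\theta)=\bra{\Psi(\theta)}M\ket{\Psi(\theta)} .
\]
\end{definition}

The bounds are expressed through
\[
\Delta=\lambda_2-\lambda_1,\qquad
\kappa=\frac{\lambda_d-\lambda_1}{\Delta},\qquad
Z=\frac{\tr(H^2)}{d^2-1},\qquad
g=\frac{\|H\|_\op^2}{Z}.
\]
Note that $\kappa\ge1$ and $g\ge(d^2-1)/d\ge 3d/4>1$. Training is the gradient flow
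\begin{equation}\label{eq:flow}
\dot\theta=-\eta\nabla L(\theta),\qquad \eta=\frac1{pZ},
\end{equation}
from any $\theta(0)$ chosen independently of the $U_l$. The flow exists for all time because $\nabla L$ is smooth and bounded. The \emph{overlap} is $h=|\langle\Psi^\star|\Psi\rangle|^2$, and the \emph{error} is $1-h$. We write $h(t)$ and $L(t)$ for the values at $\theta(t)$, and $h_0=h(0)$.

\subsection{Facts from probability}

We use three textbook facts. In the first two, $V$ is Haar-distributed on $SU(d)$.
\begin{itemize}
\item[(F1)] \textbf{Second moment:} $\mathbb{E}\,(VHV^\dagger)^{\otimes2}=ZY^\star$. Indeed, the mean commutes with every $R\otimes R$, so it has the form $aI+bW$~\cite[Ch.~7]{Watrous}. Its traces against $I$ and $W$ give $ad^2+bd=0$ and $ad+bd^2=\tr(H^2)$.
\item[(F2)] \textbf{Overlap of a random state:} $\Pr\big[|\bra{\Psi^\star}V\ket\Phi|^2\ge x\big]=(1-x)^{d-1}\ge1-dx$ for $x\in[0,1]$. This holds because the squared moduli of the coordinates of a uniformly random state are uniform on the simplex.
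\item[(F3)] \textbf{Kolmogorov's inequality:} Let $X_1,\dots,X_p$ be independent, centered, square-integrable vectors in a Euclidean space, and let $S_l=X_1+\dots+X_l$. Then $\Pr[\max_l\|S_l\|\ge s]\le s^{-2}\sum_l\mathbb{E}\|X_l\|^2$ for $s>0$. This is Doob's inequality~\cite[\S4.4]{Durrett} for the submartingale $\|S_l\|^2$.
\end{itemize}

\section{A convergence proof for VQE}

\paragraph{Notation and definitions}
We first normalize the problem and rewrite the circuit.
\begin{itemize}
\item We may assume that
\[
\lambda_1=0,\qquad \|H\|_\op=1,\qquad \theta(0)=0 .
\]
Shifting $M$ by a multiple of $I$ does not change the flow. Replacing $H$ by $cH$ and $\theta$ by $\theta/c$ preserves~\eqref{eq:flow}, the output states and $g$. Finally, $e^{-i\theta_l(0)H}\in SU(d)$ can be absorbed into $U_l$ without changing the joint law of the layers. The lemmas and all proofs use these conventions, under which $g=1/Z=p\eta$.

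\item Put $V_l=U_pU_{p-1}\cdots U_l$ for $0\le l\le p$. Given $U_{l+1},\dots,U_p$, the matrix $V_l$ is Haar-distributed. Hence $V_0,\dots,V_p$ are independent Haar unitaries.

\item For $1\le l\le p$, put $G_l=V_lHV_l^\dagger$ and $R_l=e^{-i\theta_lG_l}$. The $G_l$ do not depend on $\theta$. Since $V_l^\dagger V_{l-1}=U_{l-1}$,
\begin{equation}\label{eq:rewrite}
U(\theta)=R_p\cdots R_1V_0 .
\end{equation}
Differentiating gives $\partial_l\ket\Psi=-iH_l\ket\Psi$, where $H_l=(R_p\cdots R_l)\,G_l\,(R_p\cdots R_l)^\dagger$.

\item The parameterized projection operator and its deviation are
\[
Y(\theta)=\frac1{pZ}\sum_{l=1}^pH_l\otimes H_l,\qquad
\E(\theta)=\|Y(\theta)-Y^\star\|_F .
\]
\end{itemize}

\paragraph{Main elements of the proof}
Three lemmas lead to the theorem. The first two are deterministic.
\begin{enumerate}
\item \textbf{Gradients and covariances.} Up to an error governed by $\E$, inner products of gradients are covariances in the output state.

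\begin{lemma}[Inner products of gradients]\label{lm:gradients}
For all $\theta$ and all Hermitian $A,B$, with averages taken in $\ket{\Psi(\theta)}$,
\[
\big|\,\eta\,\nabla\avg A\cdot\nabla\avg B-2\Cov(A,B)\,\big|\le2\,\E(\theta)\sqrt{\Var(A)\Var(B)} .
\]
\end{lemma}

\item \textbf{Convergence under small perturbations.} While $\E$ is small, the error decays and the parameters stay in a fixed ball.

\begin{lemma}[Perturbation lemma]\label{lm:perturbation}
Suppose that $h_0>0$ and that $\E(\theta(t))\le\frac12\sqrt{h_0/\kappa}$ on $[0,T]$. Then, on $[0,T]$,
\[
\dot h\ge hL,\qquad
\frac{1-h(t)}{h(t)}\le\frac{e^{-\Delta t}}{h_0},\qquad
\|\theta(t)\|_1\le\sqrt{3\kappa g}\,\ln\frac4{h_0}.
\]
\end{lemma}

\item \textbf{Concentration at all parameter values.} For large $p$, the deviation is small on the whole ball.

\begin{lemma}[Uniform concentration]\label{lm:concentration}
Let $0<\delta<1$. With probability at least $1-\delta$,
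\[
\E(\theta)\le(1+4\|\theta\|_1)\,\frac{d^2}{\sqrt{p\delta}}\qquad\text{for all }\theta\in\mathbb{R}^p\text{ simultaneously.}
\]
\end{lemma}

\item \textbf{(Main result) A sufficient number of parameters.} The theorem is stated without the normalizations above.

\begin{theorem}[Exponential convergence]\label{thm:main}
In the setting of Definition~\ref{def:vqe}, let $0<\delta<1/2$ and
\[
p\ \ge\ p_{\mathrm{th}}:=\frac{400}{\delta^2}\,\kappa^2d^5g\,\ln^2\frac{4d}\delta .
\]
With probability at least $1-2\delta$, the flow~\eqref{eq:flow} satisfies
\begin{equation}\label{eq:main}
1-h(t)\le\frac d\delta\,e^{-\Delta t}\qquad\text{for all }t\ge0 .
\end{equation}
For $\delta=1/200$ this gives the following, with absolute implied constants.
\begin{enumerate}
\item The threshold satisfies $p_{\mathrm{th}}=O(\kappa^4d^4g^3\log d)$. For $\|H\|_\op\le1$, this is $O(\kappa^4d^4Z^{-3}\log d)$.
\item With probability at least $0.99$, for every $\epsilon\in(0,\frac12]$ the error is at most $\epsilon$ from time
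$T_\epsilon=\Delta^{-1}\ln(200d/\epsilon)=O\big(\frac{\log d}{\lambda_2-\lambda_1}\log\frac1\epsilon\big)$ onward.
\item For $0<\gamma<1$, make $\lceil\log_{100}(1/\gamma)\rceil$ independent runs, each up to time $T_\epsilon+1/\Delta$. With probability at least $1-\gamma$, the run with the lowest final loss has error at most $\epsilon$.
\end{enumerate}
\end{theorem}
\end{enumerate}

\begin{remark}
Parts (a)--(c) are the assertions of~\cite[Theorem~3.6]{YCW}. The threshold there is printed as $O(\kappa^4,d^4/Z^3,\log d)$, and its proof multiplies these factors. That proof absorbs a factor $\|H\|_\op^6$ into the constant $C_1$ of its Lemma~3.8, and restoring the factor turns $Z^{-3}$ into $g^3$. Some convention on the scale of $H$ is unavoidable, because rescaling $H$ changes $Z$ but not the output states. The number $0.99$ is printed there as a failure probability. We prove the stronger, intended statement in which it is the success probability.
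\end{remark}

\paragraph{Technical details and proofs}
The next four subsections prove these statements in order.

\subsection{Gradients and covariances}

\begin{proof}[Proof of Lemma~\ref{lm:gradients}]
Let $J_A=i[A,\ket\Psi\bra\Psi]$, a traceless Hermitian matrix. Expanding the commutators gives
\[
\partial_l\avg A=i\avg{[H_l,A]}=\tr(H_lJ_A),\qquad \tr(J_AJ_B)=2\Cov(A,B).
\]
By the first identity, $\eta\,\nabla\avg A\cdot\nabla\avg B=\tr\big(Y(J_A\otimes J_B)\big)$. By the second, $\tr\big(Y^\star(J_A\otimes J_B)\big)=2\Cov(A,B)$ and $\|J_A\otimes J_B\|_F=2\sqrt{\Var(A)\Var(B)}$. Now apply Cauchy--Schwarz to $\tr\big((Y-Y^\star)(J_A\otimes J_B)\big)$.
\end{proof}

\subsection{Convergence under small perturbations}

\begin{proof}[Proof of Lemma~\ref{lm:perturbation}]
Let $P=\ket{\Psi^\star}\bra{\Psi^\star}$, so that $h=\avg P$ and $L=\avg M$. From $PM=0$, $M\succeq\Delta(I-P)$ and $M^2\preceq\kappa\Delta M$ we get
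\[
\Cov(P,M)=-hL,\qquad L\ge\Delta(1-h),\qquad \Var(M)\le\kappa\Delta L .
\]
Also $\Var(P)=h(1-h)\le hL/\Delta$. Lemma~\ref{lm:gradients} with $(A,B)=(P,M)$ gives
\begin{equation}\label{eq:hdot}
\dot h=-\eta\,\nabla h\cdot\nabla L\ \ge\ 2hL-2\E\sqrt{\kappa h}\,L\ \ge\ \big(2h-\sqrt{h_0h}\big)L .
\end{equation}
The right side is nonnegative whenever $h\ge h_0/4$, so $h$ cannot fall below its initial value $h_0$. Thus~\eqref{eq:hdot} yields $\dot h\ge hL\ge\Delta h(1-h)$. For $u=(1-h)/h$ this says $\dot u\le-\Delta u$, and $u(0)\le1/h_0$. The first two claims follow.

Since $\E\le\frac12$, Lemma~\ref{lm:gradients} with $A=B=M$ gives
\begin{equation}\label{eq:speed}
\|\dot\theta\|_1^2\le p\eta^2\|\nabla L\|_2^2\le3g\Var(M)\le3\kappa g\,\Delta L .
\end{equation}
If $h$ reaches $1$, then $L=0$ and $\theta$ is constant from then on. Before that, $\dot h\ge hL\ge h\sqrt{1-h}\,\sqrt{\Delta L}$. Substituting this bound on $\sqrt{\Delta L}$ into~\eqref{eq:speed} and integrating,
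\[
\|\theta(t)\|_1\le\sqrt{3\kappa g}\int_{h_0}^1\frac{\mathrm{d}x}{x\sqrt{1-x}}
=\sqrt{3\kappa g}\,\ln\frac{(1+\sqrt{1-h_0})^2}{h_0}
\le\sqrt{3\kappa g}\,\ln\frac4{h_0}.\qedhere
\]
\end{proof}

\subsection{Concentration by summation by parts}

\begin{proof}[Proof of Lemma~\ref{lm:concentration}]
Put $X_l=Z^{-1}G_l\otimes G_l-Y^\star$ and $S_l=X_1+\dots+X_l$, with $S_0=0$. These matrices do not depend on $\theta$. The $X_l$ are independent, and they are centered by~(F1). A variance is at most the second moment, so $\mathbb{E}\|X_l\|_F^2\le Z^{-2}\|H\|_F^4\le d^4$. By~(F3), with probability at least $1-\delta$,
\begin{equation}\label{eq:walk}
\max_l\|S_l\|_F\le d^2\sqrt{p/\delta}.
\end{equation}

Now let $\theta$ be arbitrary, and let $\R_l$ be conjugation by $R_l\otimes R_l$. This linear map fixes $Y^\star$ and preserves the Frobenius norm. Since $\|R_l\otimes R_l-I\|_\op\le2|\theta_l|$, every matrix $S$ satisfies
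\begin{equation}\label{eq:gate}
\|\R_lS-S\|_F\le4|\theta_l|\,\|S\|_F .
\end{equation}
Put $\T_l=\R_p\cdots\R_l$, and let $\T_{p+1}$ be the identity. Then $Z^{-1}H_l\otimes H_l-Y^\star=\T_lX_l$, and summation by parts gives
\begin{equation}\label{eq:abel}
p\,\big(Y(\theta)-Y^\star\big)=\sum_{l=1}^p\T_l(S_l-S_{l-1})=S_p+\sum_{l=1}^p\T_{l+1}(\R_lS_l-S_l).
\end{equation}
By~\eqref{eq:gate}, the right side has norm at most $(1+4\|\theta\|_1)\max_l\|S_l\|_F$. So the lemma holds on the event~\eqref{eq:walk}.
\end{proof}

\subsection{Linear convergence to the ground state}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial state is $V_0\ket\Phi$. By~(F2) and a union bound, with probability at least $1-2\delta$ we have both $h_0\ge\delta/d$ and the conclusion of Lemma~\ref{lm:concentration}. Assume both, and set $r=2\sqrt{\kappa g}\,\ln(4d/\delta)\ge1$. Whenever $\|\theta\|_1\le r$,
\begin{equation}\label{eq:ball}
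\E(\theta)\le\frac{5r\,d^2}{\sqrt{p_{\mathrm{th}}\,\delta}}=\frac12\sqrt{\frac{\delta}{d\kappa}}\le\frac12\sqrt{\frac{h_0}\kappa}.
\end{equation}
If there were a first time $T$ with $\|\theta(T)\|_1=r$, then Lemma~\ref{lm:perturbation} would apply on $[0,T]$ and give $\|\theta(T)\|_1\le\frac{\sqrt3}2r$, a contradiction. So the flow stays in the ball, and Lemma~\ref{lm:perturbation} applies for every $T$. This proves~\eqref{eq:main}.

Part~(a) follows from $\kappa\ge1$ and $d\ln d\le d^2\le\frac{16}9g^2$. Part~(b) follows directly from~\eqref{eq:main}.

For~(c), with probability at least $1-\gamma$ some run satisfies the two conditions assumed above. In that run, $L$ is nonincreasing and $L\le\dot h/h$, so
\[
\frac{L(T_\epsilon+1/\Delta)}{\Delta}\le\int_{T_\epsilon}^{T_\epsilon+1/\Delta}L(t)\,\mathrm{d}t\le-\ln h(T_\epsilon)\le\frac{1-h(T_\epsilon)}{h(T_\epsilon)}\le\epsilon .
\]
The run with the lowest final loss therefore has $1-h\le L/\Delta\le\epsilon$.
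\end{proof}

\section{Convergence under noisy gradient}\label{sec:noise}

Lemma~\ref{lm:concentration} does not depend on how $\theta$ is produced. It therefore also covers noise chosen with full knowledge of the circuit.

\begin{corollary}[Noisy gradients]\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let $p\ge4p_{\mathrm{th}}$. With probability at least $1-2\delta$, every locally absolutely continuous solution of
\[
\dot\theta=-\eta\big(\nabla L+\varepsilon(t)\big),\qquad
\|\varepsilon(t)\|_\infty\le\tfrac14\sqrt Z\,\Delta\sqrt{h(t)(1-h(t))},
\]
started at $\theta(0)$ satisfies $1-h(t)\le(d/\delta)\,e^{-\Delta t/2}$ for all $t\ge0$.
\end{corollary}

The noise condition of~\cite[Corollary~4.2]{YCW} has $c'Z/\|H\|_\op$ in place of $\frac14\sqrt Z$. Since $Z/\|H\|_\op\le\sqrt Z$, that corollary follows with $c'=\frac14$.

\begin{proof}
Rescaling $H$ multiplies $\varepsilon$ and $\sqrt Z$ by the same factor, so we may normalize as before. Work on the event used for Theorem~\ref{thm:main}. As $p\ge4p_{\mathrm{th}}$, the bound~\eqref{eq:ball} now holds for $\|\theta\|_1\le2r$. In that ball, Lemma~\ref{lm:gradients} gives $\eta\|\nabla h\|_2^2\le3h(1-h)$. The contributions of the noise to $\dot h$ and to $\|\dot\theta\|_1$ are therefore bounded by
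\[
\eta\,|\nabla h\cdot\varepsilon|\le\sqrt{3gh(1-h)}\,\|\varepsilon\|_\infty\le\tfrac12hL,\qquad
\eta\|\varepsilon\|_1\le g\|\varepsilon\|_\infty\le\tfrac14\sqrt{g\Delta L}.
\]
In place of~\eqref{eq:hdot} we get $\dot h\ge(\frac32h-\sqrt{h_0h})L$ almost everywhere. As before, $h\ge h_0$, so $\dot h\ge\frac12hL$. In place of~\eqref{eq:speed} we get $\|\dot\theta\|_1\le(\sqrt3+\frac14)\sqrt{\kappa g\Delta L}$. The same integral now gives $\|\theta(t)\|_1\le(\sqrt3+\frac14)r<2r$. So the solution never leaves the ball, and $u=(1-h)/h$ satisfies $\dot u\le-\frac12\Delta u$ for almost every $t\ge0$.
\end{proof}

\section{Ansatz-dependent convergence}\label{sec:ansatz}

An ansatz that preserves a subspace defines a smaller instance of the same problem. This reduction is the one behind~\cite[Corollary~5.4]{YCW}.

\begin{corollary}[Invariant subspaces]
Let the $U_l$ be independent and Haar-distributed on a compact group $\mathcal G\subseteq SU(d)$ that contains $e^{-isH}$ for all real $s$. Let the columns of $Q\in\mathbb{C}^{d\times d_\eff}$ be an orthonormal basis of a $\mathcal G$-invariant subspace containing $\ket\Phi$ and $\ket{\Psi^\star}$. Suppose that $Q^\dagger\mathcal GQ=SU(d_\eff)$ and $Q^\dagger HQ\ne0$. Then Theorem~\ref{thm:main} holds with $d$, $M$ and $H$ replaced by $d_\eff$, $Q^\dagger MQ$ and $Q^\dagger HQ$ in the learning rate and in all bounds.
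\end{corollary}

\begin{proof}
The map $U\mapsto Q^\dagger UQ$ is a continuous homomorphism onto $SU(d_\eff)$, so it carries Haar measure to Haar measure. It sends $e^{-isH}$ to $e^{-isQ^\dagger HQ}$, which forces $\tr(Q^\dagger HQ)=0$. By the variational principle, $Q^\dagger\ket{\Psi^\star}$ is the unique ground state of $Q^\dagger MQ$. The restricted problem, with input $Q^\dagger\ket\Phi$, is thus an instance of Definition~\ref{def:vqe} with the same functions $L(\theta)$ and $h(\theta)$.
\end{proof}

\end{document}
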